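# Probabilistic Symmetrization Is Universal with a Base Network of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic symmetrization makes a base network equivariant by averaging it over an input-dependent distribution on a compact group. Kim et al. proved that the result is universal whenever the base network is. We show that this hypothesis can be removed. Suppose all nonzero orbits are infinite, as for rotations of point clouds. Then one hidden layer of $2dd'$ ReLU neurons approximates every continuous equivariant map from a ball in $\mathbb R^d$ to $\mathbb R^{d'}$, to any accuracy. The distribution does not depend on the target. A generic continuous equivariant density works, and so does a sampler of fixed size with suitable noise. We also determine the price. With $W$ neurons and $N\ge W^{O(1)}$ samples, the optimal error on $C^s$ targets is of order $(W\log N)^{-s/m}$ for every $s>0$, where $m$ is the dimension of the orbit space. Finally, we characterize the compact domains on which a base of fixed size can be universal, and prove that group averaging, finite frames and canonicalization lack this property.

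## 1 Introduction

A network $f$ with no built-in symmetry can be made equivariant to a compact group $G$ by averaging over transformations of its input and output. Kim et al. [1] proposed the general form

$$\phi_{f,p}(x)=\mathbb E_{g\sim p(\cdot|x)}\big[g\,f(g^{-1}x)\big],\tag{1}$$

where $p$ is an equivariant distribution on $G$. Group averaging [2], frame averaging [3] and canonicalization [4] are special cases. Their main theorem [1, Theorem 2] states that if $f$ ranges over a universal family, then $\phi_{f,p}$ ranges over a dense set of equivariant functions.

In that theorem, and in its refinements with continuity [5] or approximation rates [6], the network does the approximating and the average supplies the symmetry. A ReLU base must therefore grow without bound as the error tends to zero. It is left open whether averaging can add expressive power, and how much each sample is worth.

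Our idea is to use the distribution as a read-only memory. An infinite orbit has room for infinitely many nearly orthogonal patterns, each computed by a few neurons. We attach an equivariant function to each pattern and write all of them into a small perturbation of the density. The weights of the base network then act as an address, and the expectation (1) retrieves the stored function. Storing a dense sequence in a fixed component of a model goes back to Maiorov and Pinkus [8], who used the activation function. Here the base is an ordinary ReLU network of finite VC dimension.

This gives universality at fixed size (Theorem 1), matching upper and lower bounds in the number of neurons and samples (Theorems 2 and 3), and an exact description of the domains where fixed size is possible (Theorem 4).

## 2 Probabilistic Symmetrization with a Fixed Base

Section 2.1 states the results. Sections 2.2 and 2.3 describe the distribution and the base function, and Section 2.4 compares with other methods. Proofs are collected in Appendix A.1.

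**Problem Setup.** Let a compact group $G$ act linearly on $\mathcal X=\mathbb R^d$ and $\mathcal Y=\mathbb R^{d'}$. After averaging the inner products and passing to the image, $G$ is a closed subgroup of $\mathrm O(d)\times\mathrm O(d')$. We write $dg$ for its Haar probability measure and $G^0$ for its identity component. Any compact domain can be scaled into the closed unit ball $B$, so we work there. Let $\|\cdot\|_B$ be the supremum norm and $C_G$ the space of continuous equivariant maps $B\to\mathcal Y$. We assume $C_G\ne\{0\}$.

An equivariant distribution is a Borel kernel $p(\cdot|x)$, $x\in B$, such that $g\sim p(\cdot|x)$ implies $g'g\sim p(\cdot|g'x)$. Then $\phi_{f,p}$ is equivariant [1, Theorem 1]. For a function $\mu$ on $B$, put $\bar\mu(x)=\int\mu(g^{-1}x)\,dg$. We call $\mu$ a *density* if $\mu\ge0$ and $\bar\mu=1$. It defines the equivariant distribution $\mu(g^{-1}x)\,dg$, and every jointly continuous equivariant $p(g|x)$ has this form.

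Three features of the action matter:

- $\mathcal X_0$ is the set of inputs with finite orbit. It is the subspace fixed by $G^0$.
- $m=d-\max_x\dim Gx\ge1$ is the dimension of the orbit space.
- $r\le d/2$ is half the codimension of the subspace of $\mathcal X$ fixed by a maximal torus of $G^0$.

Except in Theorem 4, we assume $\mathcal X_0\neq\mathcal X$, so that $r\ge1$. Let $\sigma(t)=\max(t,0)$, and let $\mathcal R_W$ be the set of networks $z\mapsto y_0+\sum_{i=1}^W y_i\,\sigma(\langle w_i,z\rangle+t_i)$ with $y_i\in\mathcal Y$. Set

$$W_0=4rd'\le 2dd'.$$

### 2.1 Universality and Sample Complexity

Call an equivariant distribution $p$ *rich* if every $\psi\in C_G$ that is constant on $\mathcal X_0\cap B$ is a uniform limit of functions $\phi_{f,p}$ with $f\in\mathcal R_{W_0}$.

**Theorem 1.** *Let $0<\delta\le1$.*

*(a) There is a rich distribution $p^\star$ with a continuous density $\mu$ satisfying $\|\mu-1\|_B\le\delta$.*

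*(b) Among continuous densities with the supremum norm, the rich ones form a dense $G_\delta$ set.*

*(c) For every equivariant $p$ there is a rich $p'$ such that, for all $x$, the laws $p(\cdot|x)$ and $p'(\cdot|x)$ are within 1-Wasserstein distance $\delta$ for the operator norm.*

**Corollary 1.** *Let $p$ be rich and let $\Pi$ be the orthogonal projection onto $\mathcal X_0$. If $f_\theta:\mathcal X_0\to\mathcal Y$ is a universal approximator on $\mathcal X_0$, then the symmetrizations of $f_\theta\circ\Pi+f$, with $f\in\mathcal R_{W_0}$, approximate every function in $C_G$. If $\mathcal X_0=\{0\}$, then $\mathcal R_{W_0}$ alone suffices.*

*Proof.* See Appendix A.1.2. ∎

Thus the universality hypothesis of [1] is needed only on the finite orbits.

In practice (1) is replaced by the mean $\hat\phi^N_{f,p}(x)$ of $N$ independent samples. For $s>0$, let $C^s$ consist of the maps on $\mathbb R^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded, the highest being Hölder of exponent $s-\lceil s\rceil+1$. Let $\mathcal H^s$ be the set of equivariant maps in the unit ball of $C^s$ that are constant on $\mathcal X_0$. The last condition is vacuous when $\mathcal X_0=\{0\}$. For a class $\mathcal F$ of continuous base functions, define

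$$E_s(\mathcal F,p,N)=\sup_{\psi\in\mathcal H^s}\ \inf_{f\in\mathcal F}\ \sup_{x\in B}\ \mathbb E\,\big\|\hat\phi^N_{f,p}(x)-\psi(x)\big\|.$$

**Theorem 2.** *The distribution in Theorem 1(a), and likewise in 1(c), can be chosen with the following property. For every $s>0$ there are constants $A,C$ such that*

$$E_s(\mathcal R_W,p^\star,N)\le C\,(W\log N)^{-s/m}\qquad\text{for all }W\ge W_0,\ N\ge W^A.$$

*Proof.* See Appendix A.1.2. ∎

A single distribution serves all $s$, $W$ and $N$. The matching lower bound does not depend on the architecture. Say that $\mathcal F$ has *growth $(R,V)$*, with $R\ge0$ and $V\ge1$, if any $n$ tests of the form $\langle y,f(z)\rangle>\tau$ have at most $2^Rn^V$ joint outcomes as $f$ ranges over $\mathcal F$.

**Theorem 3.** *There is $c>0$, depending only on $s$ and the representations, such that for every equivariant $p$, every $N\ge1$ and every $\mathcal F$ of growth $(R,V)$,*

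$$E_s(\mathcal F,p,N)\ge c\,\big(R+V\log(2VN)\big)^{-s/m}.$$

*For a ReLU architecture with $P$ parameters, the error is therefore at least of order $(P\log(2PN))^{-s/m}$ at bounded depth, and of order $(P^2+P\log N)^{-s/m}$ at any depth.*

*Proof.* See Appendix A.1.3. ∎

Together, Theorems 2 and 3 give

$$\inf_p E_s(\mathcal R_W,p,N)\asymp(W\log N)^{-s/m}\qquad(W\ge W_0,\ N\ge W^A).\tag{2}$$

At a fixed width $W\ge W_0$, error $\varepsilon$ therefore takes $\exp(\Theta(\varepsilon^{-m/s}))$ samples.

Finite orbits turn out to be the only obstruction. Call an orbit *active* if some $\psi\in C_G$ is nonzero on it. For invariant tasks every orbit is active. Call an architecture with finitely many real parameters *tame* if $(\theta,z)\mapsto f_\theta(z)$ is continuous in $z$ and definable in an o-minimal expansion of the real field [17]. Fixed architectures built from linear maps, ReLU, softmax attention and layer normalization are tame.

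**Theorem 4.** *For any compact group $G$ and compact $\mathcal K\subseteq B$, the following are equivalent.*

*(i) For some equivariant $p$ and some tame architecture, the functions $\phi_{f_\theta,p}$ approximate every $\psi\in C_G$ uniformly on $\mathcal K$.*

*(ii) The union $F$ of the active finite orbits that meet $\mathcal K$ is finite.*

*When these hold, the architecture $\mathcal R_{W_0+|F|}$ suffices.*

*Proof.* See Appendix A.1.4. ∎

### 2.2 Equivariant Distribution

Kim et al. sample $g=q(x,\boldsymbol\epsilon)$ with a small equivariant map $q$ and invariant noise $\boldsymbol\epsilon$. The distribution $p^\star$ fits this design, so no large network is hidden in $q$.

Let $\boldsymbol\epsilon=(g_1,g_2,v)$ have independent components, with $g_1,g_2$ uniform on $G$. The vector $v\in\mathbb R^{5d+6}$ lists a point $z_0$, two scalars $\varrho,U$, and the weights of a bias-free scalar ReLU network $h$ with four neurons. The group acts on $g_1,g_2$ by left multiplication and trivially on $v$. With $z=g_1^{-1}x$, define

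$$q(x,\boldsymbol\epsilon)=\begin{cases}g_1&\text{if }U<h(z)\,\mathbf 1\{\|z-z_0\|<\varrho\},\\ g_2&\text{otherwise.}\end{cases}\tag{3}$$

**Proposition 1.** *The map $q$ is equivariant and the noise is invariant. For a suitable law of $v$, which depends on neither the input nor the target, $q(x,\boldsymbol\epsilon)$ has the law $p^\star(\cdot|x)$ of Theorems 1(a) and 2.*

*Proof.* See Appendix A.1.5. ∎

### 2.3 Base Function

The upper bounds pass to any base class whose uniform closure on $B$ contains $\mathcal R_W$. Examples are networks of the same width with GELU, SiLU or softplus activations, whose rescalings converge uniformly to ReLU. The linear dependence of $W_0$ on $d$ cannot be improved in general.

**Proposition 2.** *For scalar $\mathrm O(3)$ invariant functions on $\mathbb R^{3\times n}$, we have $W_0=4n$. If an MLP has fewer than $n/3$ neurons in its first layer, no distribution makes it universal.*

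*Proof.* See Appendix A.1.6. ∎

### 2.4 Relation to Other Symmetrization Approaches

Kim et al. showed that probabilistic symmetrization contains three earlier methods. For a base of fixed size, it is strictly more expressive than each of them.

**Proposition 3.** *Fix a ReLU architecture of any width and depth. Let $p$ be uniform on $G$, or suppose that for each $x$ the random point $g^{-1}x$ takes finitely many values. Then the functions $\phi_{f_\theta,p}$ do not approximate all of $C_G$.*

*Proof.* See Appendix A.1.6. ∎

The second case covers every fixed canonicalization [4], finite frame [3] and finitely supported weighted frame [5]. In particular, Corollary 1 cannot hold for all equivariant $p$.

The closest quantitative work is that of Siegel, Hordan, Lawrence, Syed and Dym [6]. For Hölder exponents $s\le1$, they show that about $\varepsilon^{-m/(2s)}$ parameters suffice for deep ReLU networks and several equivariant models, including frame averaging. Theorem 2 covers all $s>0$ with one hidden layer, and brings the parameter count down to a constant by spending samples. Theorem 3 shows that this spending is necessary: as long as $\log N=O(P)$, no fixed distribution improves their exponent. Further connections are given in Appendix A.2.

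## 3 Examples

**Point clouds.** Let $G$ be $\mathrm{SO}(3)$, $\mathrm O(3)$, or the product of either with $\mathrm S_n$, acting on $\mathbb R^{3\times n}$ with $n\ge2$. Then $\mathcal X_0=\{0\}$, $r=n$ and $m=3n-3$. So $4n$ neurons are universal for invariant scalar targets, and the optimal error in (2) is of order $(W\log N)^{-s/(3n-3)}$. Translations are handled by centering, as in [1].

**Particle dynamics.** Suppose the input lists centered positions, velocities and scalar charges. Then $\mathcal X_0$ consists of the states in which all positions and velocities vanish. By Theorem 4, width $W_0$ is universal on every compact set that avoids these states.

**Graphs.** For $G=\mathrm S_n$ all orbits are finite. By Theorem 4, no fixed distribution makes a tame architecture universal for invariant functions on an infinite compact set of weighted graphs.

## 4 Conclusion

On infinite orbits, the expectation in probabilistic symmetrization can replace the universality of the base network. Each neuron then carries on the order of $\log N$ bits about the target, and this is optimal. Limitations are discussed in Appendix A.3.

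## A Appendix

### A.1 Proofs

Constants $c,C>0$ may change from line to line. They may depend on the representations and on $s$. In the upper bounds they may also depend on $\delta$ and on the density being perturbed.

#### A.1.1 Properties of the Group Action

Let $T$ be a maximal torus of $G^0$. Then $\mathcal X$ is the orthogonal sum of the fixed space of $T$ and $r$ planes on which $T$ acts by nontrivial characters. Let $\zeta_j:\mathcal X\to\mathbb C$ be the orthogonal projection onto the $j$th plane, identified isometrically with $\mathbb C$. Choose one-parameter subgroups $u_j:\mathbb R\to T$ with

$$\zeta_j(u_j(t)z)=e^{\mathrm it}\zeta_j(z).$$

By invariance of Haar measure, for every bounded Borel $F$ and every $\tau>0$,

$$\int_GF(g)\,dg=\int_G\frac1\tau\int_0^\tau F(g\,u_j(-t))\,dt\,dg.\tag{4}$$

Put $Q_j(x)=\int|\zeta_j(g^{-1}x)|^2dg$ and $Q=\sum_jQ_j$.

**Property 1.** *$Q$ is an invariant quadratic form, and $c\,\mathrm{dist}(x,\mathcal X_0)^2\le Q(x)\le\|x\|^2$.*

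*Proof.* Invariance and the upper bound are immediate. We have $Q(x)=0$ exactly when $x$ is fixed by all conjugates of $T$. Their union is $G^0$, so $Q$ is positive semidefinite with kernel $\mathcal X_0$. ∎

**Property 2.** *Some invariant polynomial map $I:\mathcal X\to\mathbb R^m$ is a submersion on a dense open set. Also, some set $S\subseteq2B$ meets every orbit in $2B$ and can be covered by $C\varrho^{-m}$ balls of radius $\varrho$, for every $0<\varrho\le1$.*

*Proof.* The invariant polynomials of a compact linear group are finitely generated and separate orbits [18]. So there is a polynomial map $\tilde I$ whose fibers are the orbits. Both the rank of its differential and the orbit dimension are maximal on nonempty Zariski open sets. At a common point, the constant rank theorem shows that the maximal rank is $m$. Let $I$ consist of $m$ coordinates of $\tilde I$ with independent differentials there.

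Semialgebraic choice [17, Chapter 6] gives a semialgebraic set $S$ with exactly one point in each orbit in $2B$. The map $\tilde I$ is injective on a top-dimensional smooth cell of $S$, so it has rank $\dim S$ somewhere on that cell. Hence $\dim S\le m$. Every bounded semialgebraic set of dimension at most $m$ satisfies the covering bound [19, Chapter 5]. ∎

We also use that equivariant polynomials are dense in $C_G$. This follows from the Weierstrass theorem and Haar averaging.

#### A.1.2 Proof of Theorem 1, Corollary 1 and Theorem 2 (Section 2.1)

We first store an arbitrary sequence of functions in a density, and then choose the sequence. For a bounded Borel $\mu$, not necessarily a density, write

$$\Phi[f,\mu](x)=\int g\,f(g^{-1}x)\,\mu(g^{-1}x)\,dg.$$

Call $\mu$ *$\Lambda$-slow* if $|\mu|\le\Lambda$ and all the functions $t\mapsto\mu(u_j(t)z)$, $z\in B$, are $\Lambda$-Lipschitz. Call a density *regular* if it is $\Lambda$-slow for some $\Lambda$ and has positive infimum.

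**Lemma 1.** *Let $\mu_0$ be a regular density, let $0<\delta\le\inf\mu_0$, and let $\xi_1,\xi_2,\ldots\in C_G$ satisfy $\|\xi_n\|_B\le1$. There is a continuous $\Delta$ with $|\Delta|\le\delta/2$ such that the density $\mu=\mu_0+\Delta-\bar\Delta$ has the following property. Whenever $n\le K$, some $f\in\mathcal R_{W_0}$ satisfies*

$$\|\Phi[f,\mu]-Q\xi_n\|_B\le C/K,\qquad \|f\|_B\le CK^{6\cdot4^r}.$$

*Proof.* **Step 1: a pattern made of four neurons.** For $0<\eta\le1/4$ let

$$H(\vartheta)=\sigma(\sin(\vartheta+\eta))-2\cos\eta\;\sigma(\sin\vartheta)+\sigma(\sin(\vartheta-\eta)).$$

The same expression without $\sigma$ vanishes identically. It follows that $H$ is $\pi$-periodic, equals $\sin(\eta-|\vartheta|)$ on $[-\eta,\eta]$, and vanishes on $[\eta,\pi-\eta]$. Put

$$w_\eta(\vartheta)=\frac{H(\vartheta-\eta)-H(\vartheta-2\eta)}{\eta}.$$

This function is bounded by $1$ and is $(2/\eta)$-Lipschitz. It vanishes outside $(0,3\eta)+\pi\mathbb Z$, and its integral over each of these intervals is zero. On $[0,\eta]$ it equals $\sin(\vartheta)/\eta$, so

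$$\kappa_\eta:=\frac1\pi\int_0^\pi w_\eta^2\ \ge\ \eta/40 .$$

The function $w^\circ_\eta(\zeta)=|\zeta|\,w_\eta(\arg\zeta)$ is a linear combination of the four neurons $\sigma(\operatorname{Im}(e^{-\mathrm ia\eta}\zeta))$, $a=0,1,2,3$.

**Step 2: the density.** For each level $\ell\ge1$ set

$$K_\ell=(4d')^{4^\ell},\qquad \eta_\ell=K_\ell^{-4}=1/K_{\ell+1},\qquad \lambda_\ell=\frac{\delta\,2^{-\ell-1}}{d'K_\ell}.$$

Level $\ell$ uses the plane $j=j(\ell)\in\{1,\dots,r\}$ with $j\equiv\ell\pmod r$. Let $e_1,\dots,e_{d'}$ be an orthonormal basis of $\mathcal Y$. For $n\le K_\ell$ and $i\le d'$, let $\nu=(n-1)d'+i-1$ and $u=u_j(3\eta_\ell\nu)$, and define the *key*

$$b_{\ell ni}(z)=w^\circ_{\eta_\ell}\big(\zeta_j(u^{-1}z)\big)\,ue_i .$$

It uses four neurons and has norm at most $1$ on $B$. It vanishes unless $\arg\zeta_j(z)$ lies in $(3\eta_\ell\nu,\,3\eta_\ell(\nu+1))$ modulo $\pi$. These intervals are disjoint, with total length $3d'K_\ell\eta_\ell\le K_\ell^{-2}$. So at most one key of each level is nonzero at any point. Put

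$$b_{\ell n}=\sum_ib_{\ell ni},\qquad \Delta_\ell(z)=\sum_{n\le K_\ell}\langle b_{\ell n}(z),\xi_n(z)\rangle,\qquad \Delta=\sum_\ell\lambda_\ell\Delta_\ell .\tag{5}$$

Since $|\Delta_\ell|\le1$, the function $\Delta$ is continuous and $|\Delta|\le\delta/2$. Hence $\mu\ge0$ and $\bar\mu=1$.

**Step 3: the level of the key.** Disjointness of the keys and equivariance of $\xi_n$ give

$$\Phi[b_{\ell n},\Delta_\ell](x)=\sum_i\int g\,b_{\ell ni}(g^{-1}x)\,\big\langle g\,b_{\ell ni}(g^{-1}x),\xi_n(x)\big\rangle\,dg .$$

Here $g\,b_{\ell ni}(g^{-1}x)=w^\circ_{\eta_\ell}(\zeta_j((gu)^{-1}x))\,gu\,e_i$. In the $i$th integral, take $gu$ as the new variable. The vectors $ge_i$ form an orthonormal basis, so summing over $i$ yields

$$\Phi[b_{\ell n},\Delta_\ell](x)=\xi_n(x)\int w^\circ_{\eta_\ell}(\zeta_j(g^{-1}x))^2\,dg=\kappa_{\eta_\ell}Q_j(x)\,\xi_n(x).\tag{6}$$

The last equality is (4) with $\tau=\pi$.

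**Step 4: higher levels.** Let $\ell'>\ell$. Applying (4) with $\tau=\pi$ in the plane $j(\ell')$ shows that $\Delta_{\ell'}(g^{-1}x)\ne0$ on a set of Haar measure at most $K_{\ell'}^{-2}\le K_\ell^{-8}$. Therefore

$$\Big\|\Phi\Big[b_{\ell n},\sum_{\ell'>\ell}\lambda_{\ell'}\Delta_{\ell'}\Big]\Big\|_B\le K_\ell^{-8}.\tag{7}$$

**Step 5: lower levels.** We claim that every $\Lambda$-slow function $\mu'$ satisfies

$$\|\Phi[b_{\ell n},\mu']\|_B\le C\Lambda\eta_\ell^2.\tag{8}$$

Apply (4) to one key $b_{\ell ni}$. With $z=g^{-1}x$, the inner integrand is $|\zeta_j(z)|\,w_{\eta_\ell}(t+t_0)\,y(t)$ for some $t_0$, where

$$y(t)=\mu'(u_j(t)z)\;g\,u_j(-t)\,u\,e_i .$$

The function $y$ is bounded by $\Lambda$ and is $C\Lambda$-Lipschitz. Each support interval of $w_{\eta_\ell}$ has length $3\eta_\ell$, and $w_{\eta_\ell}$ has integral zero on it. So each complete interval contributes at most $C\Lambda\eta_\ell^2$. The range $[0,\tau]$ contains at most $\tau/\pi+1$ complete intervals and two incomplete ones. Dividing by $\tau$, letting $\tau\to\infty$ and summing over $i$ proves (8).

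Now let $\ell'<\ell$. Along $t\mapsto u_j(t)z$, the coordinate $\zeta_{j(\ell')}$ rotates at bounded speed, and $\xi_n(u_j(t)z)=u_j(t)\xi_n(z)$. Each term $\langle b_{\ell'ni},\xi_n\rangle$ is therefore $(C/\eta_{\ell'})$-Lipschitz in $t$, with no smoothness required of $\xi_n$. At most one term is nonzero at any $t$, so $\Delta_{\ell'}$ has at most twice this Lipschitz constant. Moreover $1/\eta_{\ell'}\le K_\ell$, and $\bar\Delta$ is constant on orbits. Thus

$$\mu'=\mu_0-\bar\Delta+\sum_{\ell'<\ell}\lambda_{\ell'}\Delta_{\ell'}$$

is $CK_\ell$-slow, and (8) bounds its contribution by $CK_\ell^{-7}$.

**Step 6: retrieval.** Combining (6), (7) and (8),

$$\big\|\Phi[b_{\ell n},\mu]-\lambda_\ell\kappa_{\eta_\ell}Q_{j(\ell)}\xi_n\big\|_B\le CK_\ell^{-7},\qquad \lambda_\ell\kappa_{\eta_\ell}\ge c\,2^{-\ell}K_\ell^{-5}\ge cK_\ell^{-6}.$$

Let $\ell_0$ be the first level with $K_{\ell_0}\ge K$, so that $K_{\ell_0}\le CK^4$. Take

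$$f=\sum_{\ell=\ell_0}^{\ell_0+r-1}\frac{b_{\ell n}}{\lambda_\ell\kappa_{\eta_\ell}}.$$

This network has $4rd'$ neurons and uses each plane once, so $\|\Phi[f,\mu]-Q\xi_n\|_B\le C/K$. Finally, $\|f\|_B\le CK_{\ell_0+r-1}^6\le CK^{6\cdot4^r}$. ∎

The next lemma writes a target as a signed sum of optimal length. Because it is a sum, its digits can be divided among several groups of neurons.

**Lemma 2.** *For all integers $k,J\ge1$ and $0\le a\le kJ$, there is a finite list $\mathcal L(k,J,a)$ of continuous equivariant maps $\varphi_1,\varphi_2,\ldots:2B\to\mathcal Y$, each bounded by $1$, such that the following holds. For every $s>0$ there are constants $c_1>0$ and $C_1\ge1$, independent of $J$, for which $\mathcal L(\lceil s\rceil,J,\lfloor sJ\rfloor)$ has length at most $C_12^{Jm}$, and every equivariant $\psi$ with $\|\psi\|_{C^s}\le c_1$ satisfies*

$$\Big\|\psi-\sum_i\beta_i\varphi_i\Big\|_{2B}\le C_12^{-Js}\quad\text{for some }\beta_i\in\{-1,0,1\}.$$

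*Proof.* We use the following standard property of compactly supported wavelets [20]. For each $k$ there is a finite set of continuous, compactly supported functions $\Psi$ with $|\Psi|\le1$ such that, for $0<s\le k$, every $\psi\in C^s$ is a uniformly convergent sum over levels $j\ge0$ of terms

$$c_{j,\Psi,v,i}\;\Psi(2^jz-v)\,e_i,\qquad v\in\mathbb Z^d,\qquad |c_{j,\Psi,v,i}|\le C2^{-js}\|\psi\|_{C^s}.$$

Let $S$ be as in Property 2, and let $S_J$ be its open $2^{-J}$-neighborhood. Put $s'=a/J$. For each level $j\le J$, each wavelet of that level whose support meets $S_J$, and each $i\le d'$, list the functions

$$2^{-js'-l}\,\Psi(2^jz-v)\,e_i,\qquad 1\le l\le(k+1)(J-j).$$

By Property 2, at most $C2^{jm}$ wavelets of level $j$ are used. The length of the list is thus at most $C\sum_{j\le J}2^{jm}(J-j)\le C2^{Jm}$.

Now let $k=\lceil s\rceil$ and $a=\lfloor sJ\rfloor$. Choose $c_1$ so that the coefficients of level $j$ are at most $2^{-js}\le2^{-js'}$ in absolute value. Signed binary expansion with the listed digits approximates each of them to within

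$$2^{-js'-(k+1)(J-j)}\le2^{-Js'}2^{-(J-j)}\le2\cdot2^{-Js}2^{-(J-j)}.$$

Supports within a level have bounded overlap, and the levels above $J$ contribute at most $C2^{-Js}$. So a signed sum from the list is within $C2^{-Js}$ of $\psi$ on $S_J$.

It remains to make the list equivariant. Let $\omega(z)=\sigma(2^{-J}-\mathrm{dist}(z,S))$. Every orbit in $2B$ meets $S$, so $\bar\omega>0$ on $2B$. The linear operator $f\mapsto\Phi[f,\omega]/\bar\omega$ sends continuous maps to continuous equivariant maps on $2B$. It fixes $\psi$, and its output is bounded by $\sup_{S_J}\|f\|$. Applying it to each listed function gives $\mathcal L(k,J,a)$. ∎

**The stored sequence.** Consider all tuples $(L,k,J,a,i,\beta)$ with

$$1\le k,J\le L,\qquad 0\le a\le kJ,\qquad 1\le i\le2^L,\qquad \beta\in\{-1,0,1\}^L.$$

Enumerate them in order of increasing $L$. A tuple with first entry $L$ then has index $n\le L^3(L^2+1)6^L\le2^{8L}$. For this tuple, pad the list $\mathcal L(k,J,a)$ with zeros and put $t=4^{-kJ}$ and $\varrho_n=t^2$. Define

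$$\chi_n=\frac{t}{L\,(Q+t)}\sum_{l=1}^L\beta_l\,\varphi_{(i-1)L+l},\qquad \xi_n(z)=\mathbb E\big[\chi_n(z_0)\,\mathbf 1\{\|z-z_0\|<\varrho_n\}\big],\tag{9}$$

where $z_0$ is uniform on $2B$. For $z\in B$, the value $\xi_n(z)$ is $(\varrho_n/2)^d$ times the average of $\chi_n$ over the ball of radius $\varrho_n$ about $z$. Hence $\xi_n\in C_G$, and both $\chi_n$ and $\xi_n$ are bounded by $1$. The sequence does not depend on $s$.

**Proof of the rate.** Take any regular $\mu_0$ and $0<\delta\le\inf\mu_0$. Let $\mu$ be the density that Lemma 1 gives for the sequence (9). Fix $s$, and put $k=\lceil s\rceil$ and $\alpha=\min(s,1)$.

We claim that there are constants $L_0,C,C_2$ with the following property. If $W\ge W_0$, $L\ge L_0$ and $WL\le2^L$, then for every $\psi\in\mathcal H^s$ some $f\in\mathcal R_W$ satisfies

$$\|\Phi[f,\mu]-\psi\|_B\le C(WL)^{-s/m},\qquad\|f\|_B\le2^{C_2L}.\tag{10}$$

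The vector $\psi(0)$ is fixed by $G$, so the output bias reproduces it exactly. After subtracting it and rescaling, we may assume that $\psi$ vanishes on $\mathcal X_0$ and that $\|\psi\|_{C^s}\le c_1$.

Let $M=\lfloor W/W_0\rfloor$, and let $J$ be the largest integer with $C_12^{Jm}\le ML$. For large $L_0$ we have $1\le J\le L$ and $k\le L$. Also $2^{-Js}\le C(WL)^{-s/m}$. Let $\tilde\psi$ be the signed sum from Lemma 2, and split its digits into $M$ blocks of length $L$. These blocks correspond to indices $n_1,\dots,n_M\le2^{8L}$. Put $t=4^{-kJ}$, $\varrho=t^2$ and $\Gamma=(2/\varrho)^dL/t$. By (9),

$$\Gamma\sum_{i=1}^MQ(x)\xi_{n_i}(x)=\operatorname*{average}_{\|y-x\|<\varrho}\ \frac{Q(x)}{Q(y)+t}\,\tilde\psi(y).\tag{11}$$

For $x\in B$ and $\|y-x\|<\varrho$, we have three estimates:

- Since $|Q(x)-Q(y)|\le3\varrho$, the fraction in (11) is within $3t$ of $Q(x)/(Q(x)+t)$.
- By Lemma 2 and Hölder continuity, $\|\tilde\psi(y)-\psi(x)\|\le C2^{-Js}+C\varrho^\alpha$.
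- By Property 1, $\|\psi(x)\|\le CQ(x)^{\alpha/2}$, and hence $\|\psi(x)\|\,t/(Q(x)+t)\le Ct^{\alpha/2}$.

As $t^{\alpha/2}=2^{-k\alpha J}\le2^{-Js}$, the function (11) is within $C2^{-Js}$ of $\psi$ on $B$.

We have $M\Gamma\le2^{CL}$. So we can choose $K=2^{C'L}$, with $C'$ constant, such that $K\ge2^{8L}$ and $M\Gamma/K\le2^{-kL}\le2^{-Js}$. Let $f_i$ be the network of Lemma 1 for $n_i$ and $K$. Then $f=\Gamma\sum_if_i$ has at most $MW_0\le W$ neurons and satisfies both bounds in (10). This proves the claim.

Given $N$, let $L=\lfloor\log_2N/(2C_2+2k)\rfloor$. Recall that $W\ge4$. If $N\ge W^A$ and $A$ is large, then $L\ge\max(L_0,4,2\log_2W)$, and so $WL\le2^L$. The sampling error of $f$ is at most

$$\|f\|_B/\sqrt N\le2^{-kL}\le(WL)^{-s/m}.$$

Together with (10), this gives the bound of Theorem 2 for $\mu$.

**The density $\mu$ is rich.** Let $\psi\in C_G$ be constant on $\mathcal X_0\cap B$, and let $\psi'$ be an equivariant polynomial within $\varepsilon$ of it. The projection $\Pi$ commutes with $G$. So $\psi'-\psi'\circ\Pi+\psi(0)$ is equivariant, constant on $\mathcal X_0$, and within $2\varepsilon$ of $\psi$. Multiplying $\psi'-\psi'\circ\Pi$ by a smooth radial cutoff equal to $1$ on $B$ turns this function into a multiple of an element of $\mathcal H^1$. Now apply (10) with $W=W_0$ and let $L\to\infty$.

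**Parts (a), (b) and (c).** For (a), take $\mu_0=1$.

For (c), let $\nu$ be a smooth positive probability density on $G$ with $\int\|g-\mathrm{id}\|\,\nu(g)\,dg\le\delta/2$. Draw $g_0\sim p(\cdot|x)$ and $g'\sim\nu$ independently. By equivariance of $p$, the Haar density of $g_0g'$ is

$$\int\nu(g_0^{-1}g)\,p(dg_0|x)=\mu_0(g^{-1}x),\qquad\text{where }\ \mu_0(z)=\int\nu(g_0^{-1})\,p(dg_0|z).$$

The left side is bounded, bounded away from zero and Lipschitz in $g$, uniformly in $x$. So $\mu_0$ is regular. The group has diameter at most $2$, so a sufficiently small perturbation from Lemma 1 adds at most $\delta/2$ to the Wasserstein distance. This proves (c) and completes Theorem 2.

For (b), let $(\psi_n)$ be dense among the targets in the definition of richness. For each $f$, the map $\mu\mapsto\Phi[f,\mu]$ is continuous in the supremum norm. Hence the sets

$$\{\mu:\ \|\Phi[f,\mu]-\psi_n\|_B<1/l\ \text{ for some }f\in\mathcal R_{W_0}\},\qquad n,l\ge1,$$

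are open, and their intersection is the set of rich continuous densities.

To see that this set is dense, approximate a continuous density within $\varepsilon<1/3$ by a polynomial $\mu'$. Then $\mu_0=(1-3\varepsilon)(\mu'-\overline{\mu'}+1)+3\varepsilon$ is a regular continuous density at distance $O(\varepsilon)$ from the given one. We have shown that $\mu_0$ has arbitrarily small continuous perturbations that are rich.

**Corollary 1.** Write $\psi=\psi\circ\Pi+(\psi-\psi\circ\Pi)$. The second term vanishes on $\mathcal X_0$, so richness applies to it. The first term is equivariant, so, as in [1],

$$\|\phi_{f_\theta\circ\Pi,\,p}-\psi\circ\Pi\|_B\le\|f_\theta-\psi\|_{\mathcal X_0\cap B}.$$

Linearity in the base function finishes the proof. If $\mathcal X_0=\{0\}$, richness already covers all of $C_G$. ∎

#### A.1.3 Proof of Theorem 3 (Section 2.1)

We show that accurate estimates would let a limited number of tests recover most of $M$ arbitrary signs. No bound on the weights or outputs of the base is assumed.

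**Targets.** Multiply a nonzero equivariant polynomial by $Q$ and by a smooth radial cutoff equal to $1$ on $B$. The result $\psi_0$ is smooth, equivariant, compactly supported and zero on $\mathcal X_0$. After scaling, $\|\psi_0\|\ge1$ on a nonempty open set $O\subset B$ on which the map $I$ of Property 2 is a submersion.

The set $I(O)$ is open. So for each $M$ there are $x_1,\dots,x_M\in O$ whose images are $2\eta$-separated, with $\eta=cM^{-1/m}\le1$. Let $\varphi$ be a smooth function supported in the unit ball of $\mathbb R^m$ with $\varphi(0)=1$. For $\beta\in\{\pm1\}^M$ put

$$\psi_\beta(x)=\gamma\,\psi_0(x)\sum_i\beta_i\,\varphi\Big(\frac{I(x)-I(x_i)}\eta\Big),\qquad\gamma=c\,\eta^s.$$

Disjoint bumps of width $\eta$ and height $\eta^s$ have a sum of bounded $C^s$ norm. Composing with $I$ and multiplying by $\psi_0$ changes this bound by a constant factor. So $\psi_\beta\in\mathcal H^s$ if the constant in $\gamma$ is small. The vectors $y_i=\psi_0(x_i)/\|\psi_0(x_i)\|^2$ satisfy $\|y_i\|\le1$ and $\langle y_i,\psi_\beta(x_i)\rangle=\beta_i\gamma$.

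**Single samples are not too large.** Suppose that $E_s(\mathcal F,p,N)<\varepsilon:=\gamma/100$. For each $\beta$, choose $f_\beta\in\mathcal F$ with error at most $\varepsilon$. Draw independent $g_{il}\sim p(\cdot|x_i)$ for $l\le N$, using the same draws for all $\beta$. Put

$$Z_{il}=\langle y_i,\;g_{il}\,f_\beta(g_{il}^{-1}x_i)\rangle,\qquad\bar Z_i=\frac1N\sum_lZ_{il}.$$

Then $\mathbb E|\bar Z_i-\beta_i\gamma|\le\varepsilon$, and so $|\mathbb EZ_{il}-\beta_i\gamma|\le\varepsilon$. By independence and the conditional Jensen inequality,

$$\mathbb E|Z_{il}-\mathbb EZ_{il}|\le N\,\mathbb E|\bar Z_i-\mathbb E\bar Z_i|\le2N\varepsilon .$$

Hence $\mathbb E|Z_{il}-\beta_i\gamma|\le3N\varepsilon$. Call the pair $(\beta,i)$ *good* if

$$|\bar Z_i-\beta_i\gamma|<\gamma/2\qquad\text{and}\qquad\max_l|Z_{il}-\beta_i\gamma|\le N^2\gamma.$$

By Markov's inequality, each pair is bad with probability at most $0.02+0.03=1/20$. Fix draws for which at most $1/20$ of all pairs are bad. Then at least $2^{M-1}$ vectors $\beta$ have at most $M/10$ bad indices.

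**Counting.** Consider the tests $Z_{il}>\tau$ for all $i,l$ and all $\tau\in\frac\gamma2\mathbb Z$ with $|\tau|\le(N^2+2)\gamma$. These are at most $13MN^3$ fixed tests on $f_\beta$, of the form used to define growth.

From their outcomes, round each $Z_{il}$ down to the largest threshold below it, or to $0$ if there is none. Then take the sign of the mean over $l$. At a good index the rounding error is at most $\gamma/2$, so this sign is $\beta_i$. Each joint outcome therefore arises from at most $\sum_{j\le M/10}\binom Mj\le2^{M/2}$ of the selected vectors. It follows that

$$M/2-1\le R+V\log_2(13MN^3).$$

Since $V\log_2M\le M/8+V\log_2(8V)$, we get $M\le C(R+V\log(2VN))$. For the first integer $M$ above this bound, our supposition must fail. Thus $E_s\ge\gamma/100\ge cM^{-s/m}$, as required.

**ReLU networks.** By Warren's bound, in the form given in [15], $n$ polynomials of degree at most $k$ in $P$ variables have at most $(8ekn)^P$ sign vectors. An architecture with $P$ weights and biases has at most $P$ neurons.

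Suppose it has $D$ layers, including the output. Once the activation patterns of earlier layers on the $n$ inputs are fixed, the next preactivations, and finally the tests, are polynomials of degree at most $D$ in the parameters. Counting layer by layer, as in [16], gives at most $(8eDPn)^{PD}$ outcomes. At bounded depth, $V=O(P)$ and $R=O(P\log2P)$.

At any depth, write down these polynomials for all of the at most $2^P$ activation patterns of each test. There are at most $n(P+1)2^P$ of them, each of degree at most $P+1$. Their signs determine the true activations, neuron by neuron, and hence all outcomes. So we may take $V=P$ and $R=O(P^2)$. ∎

#### A.1.4 Proof of Theorem 4 (Section 2.1)

We use that a definable family of sets in an o-minimal structure has finite VC dimension [17, Chapter 5].

**Property 3.** *Suppose the functions $\phi_{f_\theta,p}$ approximate all of $C_G$ on $\mathcal K$, and let $x_1,\dots,x_M\in\mathcal K$ lie in distinct active orbits. Then there are $y_i\in\mathcal Y$ such that the numbers $\langle y_i,\phi_{f_\theta,p}(x_i)\rangle$ take all $2^M$ strict sign patterns.*

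*Proof.* Choose $\psi_i\in C_G$ with $y_i:=\psi_i(x_i)\ne0$. After multiplying by a function of the distance to $Gx_i$, we may assume that $\psi_i$ vanishes at the other points. Now approximate the functions $\sum_i\pm\psi_i$. ∎

**Property 4.** *Suppose $\mathcal K$ contains infinitely many points $x$, in distinct active orbits, at which $g^{-1}x$ takes at most $k$ values under $p(\cdot|x)$. Then no tame architecture is universal on $\mathcal K$ with this $p$.*

*Proof.* If the values are $z_1,\dots,z_k$, then

$$\langle y,\phi_{f_\theta,p}(x)\rangle=\sum_{l\le k}\langle y'_l,f_\theta(z_l)\rangle,\qquad y'_l=\mathbb E\big[g^{-1}y\;\mathbf 1\{g^{-1}x=z_l\}\big].$$

We add zero terms if there are fewer than $k$ values. The sets $\{(y'_l,z_l)_{l\le k}:\sum_l\langle y'_l,f_\theta(z_l)\rangle>0\}$ form a definable family indexed by $\theta$. By Property 3, universality would give this family infinite VC dimension. ∎

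A finite orbit has at most $[G:G^0]$ points. So Property 4 shows that (i) implies (ii).

Conversely, assume (ii). Let $p=p^\star$, or let $p$ be uniform if $\mathcal X_0=\mathcal X$. Given $\psi\in C_G$, choose a linear functional that is injective on $F$. Piecewise linear interpolation along it gives $f_0\in\mathcal R_{|F|}$ with $f_0=\psi$ on $F$.

The residual $\psi_1=\psi-\phi_{f_0,p}$ lies in $C_G$. It vanishes on $F$ and on all inactive orbits, and hence on $\mathcal K\cap\mathcal X_0$. If $\mathcal X_0=\mathcal X$, we are done. Otherwise, Dini's theorem shows that $\psi_1Q/(Q+t)\to\psi_1$ uniformly on $\mathcal K$ as $t\downarrow0$. These functions vanish on $\mathcal X_0$, so by richness $W_0$ further neurons approximate them. ∎

#### A.1.5 Proof of Proposition 1 (Section 2.2)

Acting on $x$ and $\boldsymbol\epsilon$ together leaves $z=g_1^{-1}x$ unchanged, so $q$ is equivariant. Invariance of the noise follows from invariance of Haar measure.

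Draw a level $\ell\ge1$ with probability $2^{-\ell}$, and then draw $n\le K_\ell$ and $i\le d'$ uniformly. Independently, draw $z_0$ uniformly from $2B$ and $U$ uniformly from $[-1,1]$. Put

$$\varrho=\varrho_n,\qquad h(z)=\delta\,\langle b_{\ell ni}(z),\chi_n(z_0)\rangle.$$

This $h$ has four neurons, and $|h|\le1$ on $B$. By (5) and (9), given $z$, the test in (3) succeeds with probability

$$\frac12+\frac\delta2\sum_\ell\frac{2^{-\ell}}{d'K_\ell}\,\Delta_\ell(z)=\frac12+\Delta(z).$$

The first branch of (3) thus contributes the density $\frac12+\Delta(g^{-1}x)$, and the second contributes the constant $\frac12-\bar\Delta(x)$. Their sum is the density of $p^\star$. ∎

#### A.1.6 Proof of Proposition 2 and Proposition 3 (Sections 2.3 and 2.4)

**Proposition 2.** A maximal torus of $\mathrm{SO}(3)$ rotates one plane for each point, so $r=n$ and $W_0=4n$. Let $w_1,\dots,w_W\in\mathbb R^{3\times n}$ be the first-layer weights of $f$. If $3W<n$, some unit vector $v\in\mathbb R^n$ satisfies $w_iv=0$ for all $i$. For $x=e_1v^\top$ we then have $\langle w_i,g^{-1}x\rangle=0$ for all $i$ and $g$. Hence $\phi_{f,p}(x)=\phi_{f,p}(0)$, and the error on the target $\|x\|$ is at least $1/2$. ∎

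**Proposition 3.** A nonzero equivariant polynomial is nonzero on a dense open subset of $B$, so there are uncountably many active orbits. In the finitely supported case, infinitely many of them share a bound $k$ on the number of values, and Property 4 applies.

Now let $p$ be uniform. The group $G$ is a real algebraic set [18], and its Haar measure is its normalized surface measure. By cell decomposition, $\phi_{f_\theta,p}(x)$ is a finite sum of convergent Lebesgue integrals of semialgebraic functions, with parameters $(\theta,x)$. By [21], such integrals are sums of products of globally subanalytic functions and their logarithms. They are therefore definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [22]. So the sets $\{(x,y):\langle y,\phi_{f_\theta,p}(x)\rangle>0\}$ have finite VC dimension, and Property 3 rules out universality. ∎

### A.2 Extended Related Work (Continued from Section 2.4)

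**Symmetrization.** The universality proofs in [1–5] transfer density from the base class through a bounded projection. Tahmasebi and Weber [7] determine how many uniform samples approximate the full average over a finite group. Our question is how the sample size affects which functions can be approximated at all. Building an equivariant sampler from a Haar sample and an unconstrained map, as in (3), follows the recursive construction of Cornish [11].

**Universality at fixed size.** Maiorov and Pinkus [8] and Yarotsky [9] obtain universal networks of fixed size from special activation functions. Those networks are already universal before symmetrization. To our knowledge, universality of a symmetrized ReLU network of fixed size, and the tradeoff (2), have not been shown before.

**Techniques.** Retrieval by nearly orthogonal keys is the principle of correlation matrix memories [10]. The genericity argument is standard for universal families [12]. The bit allocation in Lemma 2 is the usual one in wavelet coding [13]. Deriving approximation lower bounds from counts of sign patterns follows [14–16]. Appendix A.1.3 adapts this method to random averages with unbounded outputs.

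### A.3 Limitations (Continued from Section 4)

The results concern expressive power and say nothing about training. The constructed weights are polynomially large in $N$ and need corresponding precision. The sampler has fixed size, but its noise law encodes an infinite sequence of functions, and we do not bound the cost of drawing that noise. The exponent $A$ given by our proof is exponential in $r$, and we do not determine the optimal error for $N<W^A$. Finally, Theorem 3 shows that a base of fixed size needs exponentially many samples to reach high accuracy, so the saving is in parameters and not in total computation.
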